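\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\br}{\bm{r}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bD}{\bm{D}}
\DeclareMathOperator{\tr}{tr}

\title{Expectation Propagation fits a line to the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation Propagation (EP) replaces each factor of a target density
by a Gaussian function, chosen by matching moments. \citet{D16} showed
that this update is a smoothed Newton step: its coefficients are
averages involving the gradient of the factor's energy, and the
quadratic coefficient approaches the average Hessian as the curvature
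of the hybrid distribution grows. He obtains the first statement by
comparing four Stein relations. For the second he refers to an
asymptotic analysis built on the Brascamp--Lieb inequality.

We obtain both statements by applying one identity to three test
functions. The first two show that the update is the least-squares
affine fit to the gradient. The third shows that the error on the
Hessian is exactly the covariance of the residual of that fit. The
proof rests on integration by parts and Pythagoras' theorem, and it
gives an explicit error bound in any dimension.
\end{abstract}

Let $p(\theta)=\prod_i f_i(\theta)$ be a density on the real line. EP
\citep{M01} keeps a Gaussian function $q_i$ for each factor $f_i$. To
update $q_i$, it multiplies $f_i$ by the ``cavity''
$\prod_{j\neq i}q_j$ to form a ``hybrid'' density $h$. It then takes the
Gaussian $q_h$ with the same mean $\mu$ and variance $v$ as $h$, and
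divides the cavity out. With $x=\theta-\mu$, the result has the form
\[
q_i^{\mathrm{new}}(\theta)\propto\exp\left(-rx-\tfrac12Bx^2\right).
\]

Write $\phi=-\log f_i$, and let $E$ denote expectation under $h$.
Theorem~1 of \citet{D16} states that
\begin{equation}\label{eq:goal}
r=E[\phi'],\qquad B=v^{-1}E[x\phi'],
\end{equation}
and that $B\approx E[\phi'']$ when the minimum curvature of $-\log h$
tends to infinity.

We first remove the cavity from the problem, then recognize
\eqref{eq:goal} as a regression, and finally compute the variance of its
residual. The main text describes these steps in one dimension.
Appendix~\ref{app:proof}, which can be read alone, contains the precise
multivariate statement and its complete proof.

\section{The cavity cancels from the update}

The cavity is proportional to $h/f_i$, so the update is
$q_i^{\mathrm{new}}\propto f_i\,q_h/h$. Its logarithmic derivative gives
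two expressions for the error made in replacing $\phi'$ by the line
$r+Bx$:
\[
\rho:=\phi'-(r+Bx)=-h'/h-x/v .
\]
Integrating the second expression by parts against a test function $u$
gives
\begin{equation}\label{eq:one}
E[u\rho]=E[u']-E[ux]/v .
\end{equation}

\section{The update is a least-squares fit}

The right-hand side of \eqref{eq:one} vanishes for $u=1$ and for $u=x$.
Thus $r+Bx$ is the least-squares line through $\phi'$ under the weight
$h$, and \eqref{eq:goal} is the usual formula for its intercept and
slope.

This is a local form of an observation of \citet{H05}: fitting a
Gaussian by score matching recovers the mean and covariance. A
regression view of Variational Bayes was given by \citet{SK13}.

\section{The residual measures the error on the Hessian}

Now take $u=\rho$. We have just seen that $E[\rho x]=0$, so
\eqref{eq:one} becomes
\begin{equation}\label{eq:gap}
E[\phi'']-B=E[\rho^2].
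\end{equation}
Expressed in terms of $h$ alone, this is the classical formula for the
deficit in the Cram\'er--Rao inequality \citep[see][Section~1]{JB04}.

What makes \eqref{eq:gap} useful here is that its right-hand side is a
minimum over all lines. Any convenient line therefore bounds the error.
If $\phi''$ varies by at most $K$, the tangent to $\phi'$ at $\mu$ gives
$E[\rho^2]\le K^2v$. If $-\log h$ has curvature at least $m$, the
integration by parts already performed with $u=x$ gives $v\le1/m$. Hence
\[
0\le E[\phi'']-B\le K^2/m .
\]

\section{What is gained}

\subsection{The exact update}

\citet{D16} proves \eqref{eq:goal} by introducing the natural parameters
of the cavity, writing two Stein relations for $h$ and two more for
$q_h$, and eliminating those parameters. We need neither the cavity
parameters nor any integral against $q_h$. The idea of integrating by
parts under $h$ is already in his proof, and that much is unavoidable:
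when the cavity is constant, \eqref{eq:goal} is precisely the pair of
Stein relations for $h$.

\subsection{The high-curvature limit}

The larger saving concerns $B\approx E[\phi'']$, for which \citet{D16}
refers to \citet{DB18}. The difficulty is that $B$ is the difference of
two diverging precisions, those of $q_h$ and of the cavity. Their
analysis, which compares $B$ with $\phi''$ at the cavity mean, combines
the Brascamp--Lieb inequality with Taylor expansions beyond the leading
order. Its standing assumptions are that $\phi''$ has bounded range and
that $\phi^{(3)}$ and $\phi^{(4)}$ are bounded. The related estimates of
\citet{DB15} and \citet{NYB25} also go through Brascamp--Lieb.

In \eqref{eq:gap} the diverging terms have cancelled exactly, so a crude
bound on the variance is enough. We use no Brascamp--Lieb inequality and
no expansion of moments, and we keep only the assumption on $\phi''$.
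Appendix~\ref{app:hyp} shows that some assumption is necessary, and
treats factors with unbounded Hessian.

\appendix
\section*{Appendix}

From here on $\bt\in\mathbb{R}^d$. Vectors are columns, $\bH\phi$ is the
Hessian of $\phi$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is
the operator norm.

\section{The smoothed gradient theorem}\label{app:proof}

\subsection{One EP update}

Let $f_i=e^{-\phi}$. Each $q_j$ is the exponential of a polynomial of
degree at most two, and need not be integrable. The update is defined
when the hybrid
\[
h=e^{-V}\propto f_i\prod_{j\neq i}q_j
\]
is a probability density with finite second moments, which we assume.
Let $E$ be expectation under $h$, and put $\bmu=E[\bt]$, $\bx=\bt-\bmu$
and $\bC=E[\bx\bx^T]$. The matrix $\bC$ is invertible because $h$ is a
density. With $q_h=\mathcal{N}(\bmu,\bC)$, EP returns
\begin{equation}\label{eq:update}
q_i^{\mathrm{new}}\propto\frac{q_h}{\prod_{j\neq i}q_j}
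\propto\exp\left(-\br^T\bx-\tfrac12\bx^T\bB\bx\right),
\end{equation}
which defines the vector $\br$ and the symmetric matrix $\bB$.

We use integration by parts in the following form. If $u$ and $V$ are
real $C^1$ functions, and $u$, $\nabla u$, $u\nabla V$ are
$h$-integrable, then
\begin{equation}\label{eq:ibp}
E[u\nabla V]=E[\nabla u].
\end{equation}
No further tail condition is needed. On almost every line parallel to
the $k$th axis, both $uh$ and $\partial_k(uh)$ are integrable, so $uh$
tends to zero at both ends. Hence $\int\partial_k(uh)=0$.

\subsection{One identity and three test functions}

\begin{thm}\label{thm:main}
The EP update as a smoothed gradient step.
\begin{enumerate}
\item[(a)] If $\phi$ is $C^1$ and $E[(1+|\bx|)|\nabla\phi|]<\infty$,
then
\[
\br=E[\nabla\phi],\qquad \bB=\bC^{-1}E[\bx\,\nabla\phi^T].
\]
\item[(b)] If $\phi$ is $C^2$ and
$E[|\nabla\phi|^2+\|\bH\phi\|]<\infty$, then the error
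$\bD:=E[\bH\phi]-\bB$ is positive semidefinite, and
\[
\tr\bD=\min_{\ba\ \mathrm{affine}}E|\nabla\phi-\ba|^2 .
\]
\item[(c)] If $\phi$ is $C^2$, $\bH V\succeq m\bm{I}$ with $m>0$, and
$\|\bH\phi(\bt)-\bH\phi(\bt')\|\le K$ for all $\bt,\bt'$, then
\[
\|E[\bH\phi]-\bB\|\le dK^2/m .
\]
\end{enumerate}
\end{thm}

Part (a) is the exact assertion in Theorem~1 of \citet{D16}, who writes
$E\nabla$ and $E\bH$ for the two right-hand sides. Its integrability
hypothesis says only that they are defined. Since it concerns a single
update, it applies to every schedule of updates. Part (c) is his limit
assertion, with a rate as $m\to\infty$. Part (b) links the two.

\begin{proof}
Taking the logarithmic gradient of
$q_i^{\mathrm{new}}\propto f_i\,q_h/h$ gives
\[
\brho:=\nabla\phi-\br-\bB\bx=\nabla V-\bC^{-1}\bx .
\]
By \eqref{eq:ibp}, therefore,
\begin{equation}\label{eq:key}
E[u\brho]=E[\nabla u]-\bC^{-1}E[u\bx].
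\end{equation}
The maps $\brho$, $\nabla V$ and $\nabla\phi$ differ by affine maps, so
the stated hypotheses justify each choice of $u$ below.

(a) For $u=1$ and $u=x_k$, the right-hand side of \eqref{eq:key} is
zero. Thus
\[
0=E[\brho]=E[\nabla\phi]-\br,\qquad
0=E[\bx\brho^T]=E[\bx\,\nabla\phi^T]-\bC\bB .
\]

(b) For $u=\rho_k$, the last term of \eqref{eq:key} vanishes by (a).
Thus
\[
E[\brho\brho^T]=E[\bH\phi]-\bB=\bD .
\]
If $\ba$ is affine, then $\nabla\phi-\ba$ is $\brho$ plus an affine map,
which is orthogonal to $\brho$ in $L^2(h)$ by (a). Pythagoras' theorem
gives $E|\nabla\phi-\ba|^2\ge E|\brho|^2=\tr\bD$, with equality for
$\ba=\br+\bB\bx$.

(c) Here $\bH\phi$ is bounded, so (b) applies. The choice
$\ba=\nabla\phi(\bmu)+\bH\phi(\bmu)\bx$ satisfies
$|\nabla\phi-\ba|\le K|\bx|$. By strong convexity of $V$,
\[
\|\bD\|\le\tr\bD\le K^2E|\bx|^2
\le\frac{K^2}{m}E\left[\bx^T\bigl(\nabla V(\bt)-\nabla V(\bmu)\bigr)\right]
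=\frac{dK^2}{m}.
\]
The last step uses $E[\bx]=0$ and $E[x_k\,\partial_kV]=1$, which is
\eqref{eq:ibp}.
\end{proof}

\section{What the limit requires of the factor}\label{app:hyp}

The proof above does not depend on this section. \citet{D16} leaves the
regularity of $\phi$ implicit in his limit assertion, and in (c) we took
the first assumption of the paper he cites. Part (b) gives the exact
criterion: $\bD\to0$ if and only if the $L^2(h)$ distance from
$\nabla\phi$ to the affine maps tends to zero. We apply it to three
other situations.

\subsection{Curvature alone is not enough}

Take $d=1$, $\phi(\theta)=\cos(\sqrt m\,\theta)$ and the cavity
$e^{-m\theta^2}$, so that $V''\ge m$. By rescaling $\theta$, both $B$
and $E[\phi'']$ equal $m$ times their values at $m=1$. Those values
differ by (b), because $\sin$ is not affine. So neither the absolute nor
the relative error tends to zero.

Fixing the factor does not suffice for $\bD\to0$ if the hybrid may
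drift. Take $\phi(\theta)=e^\theta$, put $z=m(\theta-2\log m)$ with
$m\ge1$, and use the cavity $\exp(mz-z^2/(2m))$, so that again
$V''\ge m$. Up to an affine function, $\phi'$ equals
$w_m(z)=m^2(e^{z/m}-1-z/m)$. The density of $z$ is proportional to
$\exp(-w_m(z)-z^2/(2m))$. Since $w_m(z)\to z^2/2$ and
$w_m(z)\ge\max(0,|z|-1)$, dominated convergence shows that the first and
second moments of $(z,w_m)$ tend to those of $(Z,Z^2/2)$, with $Z$
standard normal. By (b), the error tends to
$\operatorname{var}(Z^2/2)=1/2$.

\subsection{A Lipschitz Hessian gives a faster rate}

Suppose that $\bH V\succeq m\bm I$ and that $\bH\phi$ is $L$-Lipschitz,
possibly unbounded. Let $\bt^\star$ be the mode of $h$ and
$\by=\bt-\bt^\star$, so that $m|\by|^2\le\by^T\nabla V$. We bound the
moments of $\by$ by the same standard argument as in (c). The tails of
$h$ are at most Gaussian, so \eqref{eq:ibp} applies to $u=y_k$ and
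$u=|\by|^2y_k$. Summing the $k$th components over $k$ gives
$mE|\by|^2\le d$ and $mE|\by|^4\le(d+2)E|\by|^2$. In (b), choose for
$\ba$ the tangent map of $\nabla\phi$ at $\bt^\star$. Then
\[
\|\bD\|\le\frac{L^2}{4}E|\by|^4\le\frac{d(d+2)L^2}{4m^2}.
\]

\subsection{A cavity contracting to a point needs no global bound}

Let $\phi$ be any $C^2$ function, and let $h$ be a hybrid for which
$E\|\bH\phi\|<\infty$, so that the average Hessian is defined. Then
$E|\nabla\phi|^2<\infty$ automatically. To see this, let $\chi$ be smooth
and compactly supported, with $0\le\chi\le1$ and $|\nabla\chi|\le1$.
Equation \eqref{eq:ibp} with $u=\chi^2\partial_kV$ gives
\begin{align*}
E[\chi^2|\nabla V|^2]
&=E[\chi^2\tr\bH V]+2E[\chi\nabla\chi^T\nabla V]\\
&\le E|\tr\bH V|+\tfrac12E[\chi^2|\nabla V|^2]+2 .
\end{align*}
Absorbing the middle term and letting $\chi\to1$ shows, by Fatou's
lemma, that $\nabla V$ lies in $L^2(h)$. Hence so does $\nabla\phi$.

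Now let the cavity contract to a point $\bt_0$, as in Theorem~1 of
\citet{DB18}. The hybrids are $h_t\propto h\,e^{-tQ}$ for $t\ge0$, where
$Q$ is a positive definite quadratic form in $\bt-\bt_0$. Apply (b) to
$h_t$ with the constant map $\ba=\nabla\phi(\bt_0)$, and put
$g=|\nabla\phi-\ba|^2$. For every $\delta>0$, the error $\bD_t$ under
$h_t$ satisfies
\[
\|\bD_t\|\le\frac{E[g\,e^{-tQ}]}{E[e^{-tQ}]}
\le\sup_{Q\le2\delta}g+\frac{e^{-t\delta}\,E[g]}{\int_{Q\le\delta}h}.
\]
Letting $t\to\infty$ and then $\delta\to0$ gives $\bD_t\to0$. In this
regime the limit assertion therefore holds for every $C^2$ factor for
which it has a meaning.

\end{document}
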